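# Frustrated hetero-associative neural networks: exact ground states beyond single-pattern retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-directional associative memory (TAM) is the smallest hetero-associative network whose layers form a loop, and hence the smallest whose inter-layer couplings can be frustrated. Its statistical mechanics assumes that a single triplet of patterns condenses. We ask whether this assumption survives frustration. Consider three unclamped layers of size $N\to\infty$, a fixed number $K\ge3$ of triplets of unbiased random binary patterns, and couplings $(1,1,-s)$ with $s\ge0$. We prove that a single-triplet state is a ground state if and only if $s\le4/5$ or $s\ge\kappa_K$, where $\kappa_K\sim\sqrt{2K/\pi}$ is the mean modulus of a sum of $K$ random signs. Between these thresholds every ground state involves more than $s^2$ triplets. For $4/5<s\le1$ we find all the ground states: one layer retrieves a pattern and the other two sit in three-pattern mixtures. In that range the Gibbs measure concentrates near these states also at small extensive load and low temperature. For arbitrary couplings, mixtures improve on the best single-triplet energy by a factor of at most $5/4$, and this factor is attained. For fixed $K$ and $s\ne1$, single-triplet retrieval is the equilibrium state just below the critical temperature.

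## 1 Introduction

In the Hopfield model with unbiased binary patterns, mixtures of memories occur as local minima of the energy [1, 2], but at low load they do not carry the equilibrium measure [1, 3]. This justifies the practice of assuming that one pattern condenses while the others act as noise. Mixtures are known to become relevant when the data or the learning rule are modified, for instance by diluting the patterns [4] or by coupling consecutive ones [5].

Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [6] extended Kosko's bidirectional memory [7] to three layers and solved the resulting TAM under the single-pattern assumption (see also [8]). Their couplings are arbitrary real numbers. They use one anti-Hebbian coupling, together with a clamped input layer, to split a mixture into its components. Later work developed this *pattern disentanglement* in networks with intra-layer and higher-order interactions [9, 10]. There too, mixtures are inputs or traps that the network should leave.

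The third layer closes a loop, and if the product of the three couplings is negative no sign convention satisfies all three bonds. This raises a question with no counterpart for two layers: **is the retrieval of one triplet of patterns still the equilibrium state of a frustrated TAM?**

We show that it need not be, even for independent unbiased patterns and a vanishing load. Take the sign pattern used for disentanglement in [6], namely $(1,1,-s)$, and release the input layer. For $4/5<s<1$ the ground state is, up to labels and signs,
$$\boldsymbol\sigma=\boldsymbol\xi^1,\qquad \boldsymbol\tau=\operatorname{sign}(\boldsymbol\eta^1+\boldsymbol\eta^2+\boldsymbol\eta^3),\qquad \boldsymbol\phi=\operatorname{sign}(\boldsymbol\chi^1-\boldsymbol\chi^2-\boldsymbol\chi^3).\tag{1.1}$$
The network thus entangles its memories spontaneously. We determine exactly the values of $s$ for which mixtures beat single-triplet states at zero temperature.

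Computing the energy of (1.1) is easy. The work lies in excluding all other mixtures, of any number of patterns and with any weights. For this we use Fourier analysis of Boolean functions, sharpening a recent inequality of Vu Khac Ky [11], which builds on Fang and Huang [12].

The model and the main theorems are in Sec. 2. Sec. 3 applies them to extensive load, large mixtures and arbitrary couplings, and then treats thermal noise. Sec. 4 concludes, and Apps. A–C contain the proofs of the main theorems.

## 2 Frustrated TAM: theory

### 2.1 Definitions

The layers are $\boldsymbol\sigma,\boldsymbol\tau,\boldsymbol\phi\in\{-1,1\}^N$. They store $K$ triplets $(\boldsymbol\xi^\mu,\boldsymbol\eta^\mu,\boldsymbol\chi^\mu)$ with i.i.d. Rademacher entries, and we call $\mu$ a *label*. The Mattis magnetizations of the first layer form the vector $m^\sigma\in\mathbb R^K$, with $m^\sigma_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$. The vectors $m^\tau$ and $m^\phi$ are defined likewise from $\boldsymbol\eta$ and $\boldsymbol\chi$. The Hamiltonian of [6] is $\mathcal H=-NE_g(m)$, where
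$$E_g(m)=g_{\sigma\tau}\,m^\sigma\!\cdot m^\tau+g_{\sigma\phi}\,m^\sigma\!\cdot m^\phi+g_{\tau\phi}\,m^\tau\!\cdot m^\phi .$$
The Gibbs measure is proportional to $e^{-\beta\mathcal H}$. We call $g$ *frustrated* if $g_{\sigma\tau}g_{\sigma\phi}g_{\tau\phi}<0$. Reversing a layer reverses two couplings, so only the moduli and the sign of this product matter. For $g=(1,1,-s)$ we write
$$E_s(m)=m^\sigma\cdot(m^\tau+m^\phi)-s\,m^\tau\!\cdot m^\phi .$$

Let $x$ be uniform on $\{-1,1\}^K$, let $|\cdot|$ be the Euclidean norm, and let $e_\mu$ be the basis vectors. The magnetizations available to a large layer will be shown to form the polytope
$$Z_K=\{\mathbb E[f(x)\,x]:\ |f|\le1\}.$$
Its support function is $S(h)=\mathbb E|h\cdot x|$, and it is invariant under signed permutations of the labels. Its points supported on $n$ given labels form a copy of $Z_n$. Put $\kappa_n=\mathbb E|x_1+\dots+x_n|$. Every $w\in Z_K$ satisfies
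$$|w|\le1,\qquad \sum_{\mu\in I}|w_\mu|\le\kappa_{|I|}\le\sqrt{|I|}\quad\text{for every set } I \text{ of labels}.\tag{2.1}$$
For even $n$ one has $\kappa_{n-1}=\kappa_n=n\binom n{n/2}2^{-n}$. Thus $\kappa_2=1$, $\kappa_4=3/2$, $\kappa_6=15/8$, and $\kappa_n\sim\sqrt{2n/\pi}$.

Define
$$\mathcal E_K(g)=\max_{m\in Z_K^3}E_g(m),$$
and call the maximizers *ground states*. A state is *pure* if $m^a=\pm e_\mu$ for all three layers $a$, with a common label $\mu$. Let $\mathcal E_{\rm pure}(g)$ be the largest value of $E_g$ on pure states. Since $E_g$ is affine in each layer, this is also its maximum over all states supported on one label. For $g=(1,1,-s)$ it equals $\max\{2-s,s\}$.

### 2.2 Statistical mechanics investigation

We first show that this variational problem governs the network, uniformly up to a small extensive load.

**Proposition 1.** *For every $g$ and $\delta>0$ there are $\gamma_0,\beta_0,c>0$ such that, for $K\le\gamma_0N$, the following holds with probability at least $1-6e^{-cN}$.*

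1. *$|N^{-1}\min\mathcal H+\mathcal E_K(g)|\le\delta$.*
2. *For $\beta\ge\beta_0$, the Gibbs measure gives mass at least $1-e^{-N}$ to configurations whose magnetizations lie within $\delta$ of some $m\in Z_K^3$ with $E_g(m)\ge\mathcal E_K(g)-\delta$.*

*Proof.* The convex hull of the attainable vectors $m^\sigma$ has support function $S_N(h)=N^{-1}\sum_i|\sum_\mu h_\mu\xi_i^\mu|$. For a unit vector $h$ the summands are i.i.d. and uniformly sub-Gaussian. Hence $|S_N(h)-S(h)|>\epsilon$ has probability at most $2e^{-c_0\epsilon^2N}$, with $c_0$ absolute.

Fix $\epsilon\le1/2$ and take a union bound over an $\epsilon$-net of the sphere with at most $(3/\epsilon)^K$ points. For small $\gamma_0$, with probability at least $1-2e^{-cN}$, we have $|S_N-S|\le\epsilon$ on the net. On the whole sphere this gives first $S_N\le(1+\epsilon)/(1-\epsilon)\le3$, and then $|S_N-S|\le5\epsilon$. So the convex hull is within Hausdorff distance $5\epsilon$ of $Z_K$. The same holds for the other two layers.

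The function $E_g$ is Lipschitz on bounded sets, uniformly in $K$. It is affine in each layer, so its maximum over the three hulls is attained at a configuration. This gives (1) for small $\epsilon$. For (2), the configurations with $\mathcal H>\min\mathcal H+N\delta/2$ have total Gibbs weight at most $8^Ne^{-\beta N\delta/2}$. ∎

Our first main result locates the failure of the single-pattern assumption.

**Theorem 2 (thresholds).** *Let $K\ge3$, $s\ge0$ and $g=(1,1,-s)$. A pure state is a ground state if and only if*
$$s\le\tfrac45\qquad\text{or}\qquad s\ge\kappa_K .$$

The second result solves the model when the anti-Hebbian bond is the weakest of the three. Let $m_*$ denote the magnetizations of (1.1):
$$m_*^\sigma=e_1,\qquad m_*^\tau=\tfrac12(e_1+e_2+e_3),\qquad m_*^\phi=\tfrac12(e_1-e_2-e_3).\tag{2.2}$$
A *copy* of a state is its image under a signed permutation of the labels, applied to all layers at once.

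**Theorem 3 (ground states).** *Let $K\ge3$, $0\le s\le1$ and $g=(1,1,-s)$. Then*
$$\mathcal E_K(g)=\max\{2-s,\ 1+s/4\}.$$

1. *For $s<4/5$ the ground states are the copies of $(e_1,e_1,e_1)$.*
2. *For $4/5<s<1$ they are the copies of $m_*$. This remains true for all couplings in a neighbourhood of $g$ in $\mathbb R^3$ that does not depend on $K$.*
3. *For $s=1$ they are the copies of $m_*$ and their images under permutations of $(-m^\sigma,m^\tau,m^\phi)$.*

*For $s\ne4/5$ and $\varepsilon>0$ there is $\delta>0$, independent of $K$, such that every $m\in Z_K^3$ with $E_s(m)\ge\mathcal E_K(g)-\delta$ lies within $\varepsilon$ of a ground state.*

To see the mechanism, note that the correlations of any three random signs obey the triangle inequality $c_{\sigma\tau}+c_{\sigma\phi}-c_{\tau\phi}\le1$. The Hebbian rule, however, sees only the component of each layer along the stored patterns. Projected correlations can violate the inequality, and those of (2.2) give $\frac12+\frac12+\frac14=\frac54$.

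## 3 Frustrated TAM: applications

### 3.1 Spontaneous entanglement at extensive load

Proposition 1 and the last assertion of Theorem 3 give the following.

**Corollary 4.** *Let $g=(1,1,-s)$ with $4/5<s\le1$, and let $\varepsilon>0$. There are $\gamma_0,\beta_0,c>0$ such that the following holds for $3\le K\le\gamma_0N$ and $\beta\ge\beta_0$. With probability at least $1-6e^{-cN}$, the Gibbs measure gives mass at least $1-e^{-N}$ to configurations whose magnetizations lie within $\varepsilon$ of the mixed ground states of Theorem 3.*

In this region three labels are macroscopically magnetized. No ansatz with one condensed triplet describes the equilibrium state there, whether or not it is replica symmetric.

### 3.2 Mixtures of arbitrarily many patterns

**Corollary 5.** *Let $K\ge3$ and $g=(1,1,-s)$ with $4/5<s<\kappa_K$. If a ground state is supported on $n$ labels, then $n\ge3$ and $\kappa_n>s$; in particular $n>s^2$. If $K$ is odd and $\kappa_{K-1}\le s<\kappa_K$, every ground state involves all $K$ labels.*

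*Proof.* By Theorem 2, $\mathcal E_n(g)=\mathcal E_K(g)>\mathcal E_{\rm pure}(g)$. For $n\le2$ the vertices of $Z_n$ are signed basis vectors. The value of $E_g$ on a triple of these is the average of its values on two pure states, obtained by identifying the two labels with either relative sign. Hence $n\ge3$, and Theorem 2 applied to $Z_n$ gives $s<\kappa_n$. ∎

So three layers with pairwise interactions have ground states that mix as many patterns as one likes.

### 3.3 Arbitrary couplings

**Corollary 6.** *For every $g\in\mathbb R^3$ and every $K$,*
$$\mathcal E_K(g)\le\tfrac54\,\mathcal E_{\rm pure}(g),$$
*with equality at $g=(1,1,-1)$ when $K\ge3$. If $g$ is not frustrated, then $\mathcal E_K(g)=\mathcal E_{\rm pure}(g)$. If $g$ is frustrated, with moduli $J_1\ge J_2\ge J_3$, and $K\in\{3,4\}$, then*
$$\mathcal E_K(g)=\max\{J_1+J_2-J_3,\ \tfrac12(J_1+J_2)+\tfrac14J_3\}.$$

*Proof.* The triples of scalar products of pure states span a tetrahedron. Its facets are the inequalities $E_g\le1$ for the four frustrated $g\in\{-1,1\}^3$. By Theorem 3 at $s=1$, every state satisfies them with $5/4$ in place of $1$. This proves the first claim. Without frustration, a pure state attains the trivial bound $|g_{\sigma\tau}|+|g_{\sigma\phi}|+|g_{\tau\phi}|$.

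For the last claim, use the symmetries to make $g=(J_1,J_2,-J_3)$. The two values are attained by $(e_1,e_1,e_1)$ and $m_*$. The plane on which they agree splits the cone $J_1\ge J_2\ge J_3\ge0$ into two cones:

- one generated by $(1,0,0)$, $(1,1,0)$, $(1,1,\frac45)$ and $(\frac32,1,1)$;
- one generated by $(1,1,\frac45)$, $(1,1,1)$ and $(\frac32,1,1)$.

The formula holds at these generators by Theorems 2 and 3, since $\kappa_3=\kappa_4=3/2$. It is linear on each cone and $\mathcal E_K$ is sublinear, so it holds throughout. ∎

The constant $5/4$ is a Hebbian analogue of the Grothendieck constant of a graph [13]. In that problem the $m^a$ are arbitrary unit vectors, and the triangle gives $3/2$.

The bound extends to any number of layers whose interaction graph has no $K_5$ minor, in particular to planar architectures. On such a graph, any array satisfying all the triangle inequalities agrees on the edges with the correlations of some random signs [14]. It suffices to apply this to the array $\frac45\,m^a\cdot m^b$.

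### 3.4 Noise restores retrieval

Fix $K$ and let $N\to\infty$. Put $\Lambda(h)=\mathbb E\ln\cosh(h\cdot x)$, and let $\Lambda^*$ be its Legendre transform. By the Gärtner–Ellis theorem and Varadhan's lemma [15], the Gibbs measure almost surely concentrates on the maximizers of
$$\Phi_\beta(m)=\beta E_g(m)-\sum_a\Lambda^*(m^a).$$
Let $G$ be the symmetric $3\times3$ matrix of couplings, with zero diagonal, and let $\lambda$ be its largest eigenvalue.

**Proposition 7.** *Fix $K$ and suppose that $\lambda$ is simple. For $\beta\le\beta_c=1/\lambda$ the only maximizer of $\Phi_\beta$ is $0$. There is $\beta_1>\beta_c$ such that, for $\beta_c<\beta<\beta_1$, every maximizer is supported on exactly one label.*

*Proof.* For $h\neq0$ we have $\Lambda(h)<|h|^2/2$, and hence $\Lambda^*(h)>|h|^2/2$. This proves the first claim. By compactness it also shows that the maximizers tend to $0$ as $\beta\downarrow\beta_c$. Near the origin $\Lambda^*$ is analytic, with
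$$\Lambda^*(h)=\tfrac12|h|^2+\tfrac1{12}\Big(3|h|^4-2\sum_\mu h_\mu^4\Big)+O(|h|^6).$$
In particular $0$ is not a maximizer for $\beta>\beta_c$.

Let $w$ be a unit eigenvector for $\lambda$, and write $(m^\sigma_\mu,m^\tau_\mu,m^\phi_\mu)=t_\mu w+y_\mu$ with $y_\mu\perp w$. The Hessian in $y$ is negative definite at $(0,\beta_c)$. Stationarity in $y$ therefore determines an analytic function $y(t,\beta)=O(|t|^3)$.

By symmetry under the reversal of one label, $y_\mu=0$ whenever $t_\mu=0$. For the same reason the reduced function is analytic in the variables $z_\mu=t_\mu^2$. It equals
$$\tfrac12(\beta\lambda-1)\sum_\mu z_\mu-\tfrac1{12}\Big(\sum_aw_a^4\Big)\Big[3\Big(\sum_\mu z_\mu\Big)^2-2\sum_\mu z_\mu^2\Big]+O(|z|^3).$$
For small $z$ this is strictly convex along each direction $e_\mu-e_\nu$. So a maximizer cannot have two positive coordinates $z_\mu$. ∎

For $g=(1,1,-s)$ the eigenvalues are $s$ and $\frac12(-s\pm\sqrt{s^2+8})$, so $\lambda$ is simple unless $s=1$. Consequently, for $K\ge3$, $4/5<s<\kappa_K$ and $s\ne1$, the network first orders on one triplet as it is cooled, and abandons single-triplet states at lower temperature. An expansion around the critical temperature does not detect this second change.

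## 4 Conclusions

Frustration among the layers changes which states a Hebbian network prefers. For couplings $(1,1,-s)$ and $K\ge3$ triplets, the single-pattern assumption fails at zero temperature exactly when $4/5<s<\kappa_K$. The upper threshold diverges with the number of memories.

These are statements about equilibrium. Pure states may remain metastable, and the phase diagrams drawn in [6] for non-negative couplings are not affected. The constants $\gamma_0$ and $\beta_0$ depend on the couplings, and we have not estimated them.

We have not determined the ground states for $K\ge5$ and $1<s<\kappa_K$, nor the temperature at which mixtures take over. It would be interesting to know whether, for some fixed $s$, the number of mixed patterns diverges with $K$.

## A Level-one inequalities

We let functions depend on $x$ and on an independent auxiliary variable. By randomized rounding, every point of $Z_K$ is then $\mathbb E[fx]$ for some $\{-1,1\}$-valued $f$.

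We use the identity $\mathbb E\cos(h\cdot x)=\prod_\mu\cos h_\mu$ and the bound $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. We also use the following inequality from [11]:
$$t^2\ge\frac{\pi^2}4-\pi\cos t+\pi\Big(1-\frac\pi4\Big)\cos^2t\qquad(t\in\mathbb R).\tag{A.1}$$
To verify it, note that $t^2\ge A(\cos t)$, where $A(c)=\arccos^2c=4\arcsin^2\sqrt{(1-c)/2}$. This is a power series in $1-c$ with positive coefficients, so $A'''<0$. The right side of (A.1) is the quadratic in $c=\cos t$ that matches $A(0)$, $A'(0)$ and $A(1)$. The interpolation error $A'''(\zeta)c^2(c-1)/6$ is non-negative.

Put $\psi(p)=p^2+p/2$.

**Lemma A.1.** *Let $v$ take values in $\{-1,0,1\}$, let $p=\mathbb P(v\ne0)$, and let $V=\mathbb E[vx]$. Then*
$$|V|^2\le\min\{p,\ \psi(p),\ 2p^2\ln(2/p)\}.$$

The logarithmic bound is Chang's inequality [16]. The bound $\psi(p)$ improves the bound $p-\min\{p/4,(1/2-p)^2\}$ of [11] at every $p\in(0,1/2)$ other than $1/4$, and the threshold $4/5$ needs this improvement. The comparison of two frequencies used below is due to Fang and Huang [12] and was adapted to three-valued functions in [11].

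*Proof.* Assume $p>0$. Let $\ell=V\cdot x$ and $R=\mathbb E(v-\ell)^2=p-|V|^2$. The first bound is $R\ge0$. Jensen's inequality, conditionally on $v\ne0$, gives
$$e^{|V|^2/p^2}\le p^{-1}\,\mathbb Ee^{|\ell|/p}\le2p^{-1}e^{|V|^2/(2p^2)},$$
which is the third bound. These two imply $|V|^2\le\psi(p)$ for $p\ge1/2$ and for $p\le1/10$ respectively, the latter because $2\ln20<6$.

Let $1/10<p<1/2$ and suppose $|V|^2>\psi(p)$, that is, $R<p(1/2-p)$.

The function $D_\mu=\frac12(v|_{x_\mu=1}-v|_{x_\mu=-1})$ takes values in $\frac12\mathbb Z$ and has mean $V_\mu$. The part of $v-\ell$ that is odd in $x_\mu$ is $x_\mu(D_\mu-V_\mu)$. Since $D_\mu^2\ge|D_\mu|/2$,
$$R\ge\operatorname{Var}D_\mu\ge|V_\mu|\big(\tfrac12-|V_\mu|\big).$$
As $|V_\mu|\le p$, this forces $|V_\mu|<1/4$ for every $\mu$.

Set $c_\mu=\cos2\pi V_\mu>0$ and
$$\theta=\mathbb E\cos2\pi\ell=\prod_\mu c_\mu,\qquad \epsilon=\mathbb E\cos^22\pi\ell=\tfrac12\Big(1+\prod_\mu(2c_\mu^2-1)\Big).$$
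Apply (A.1) to $t=2\pi(v-\ell)$, and use $R<\frac1{16}-(\frac14-p)^2$. This gives
$$\theta>4\pi\big(\tfrac14-p\big)^2+\big(1-\tfrac\pi4\big)\epsilon,\qquad\text{where }1-\tfrac\pi4>0.21 .\tag{A.2}$$

*Case $\epsilon\ge1/3$.* We have $\theta\le e^{-2\pi^2\psi(p)}$. The right side is decreasing and convex in $p\ge0$. It is below $0.31$ at $p=0.1$ and below $0.07$ at $p=0.2$. This contradicts (A.2) for $p\ge0.2$. For $0.1<p<0.2$, put $y=\frac14-p$. Convexity gives $\theta\le2.4y-0.05\le12y^2+0.07$, again contradicting (A.2).

*Case $\epsilon<1/3$.* Now $\prod_\mu\cos4\pi V_\mu=2\epsilon-1<-1/3$, so an odd number of labels have $|V_\mu|>1/8$.

If there is exactly one, the other labels satisfy $\exp(-8\pi^2\sum V_\mu^2)>1/3$. Then $|V|^2\le p^2+\ln3/(8\pi^2)<p^2+1/20<\psi(p)$, a contradiction.

Otherwise choose three such labels, and let $t$ be the mean of their values $c_\mu^2$. The arithmetic–geometric mean inequality gives
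$$\theta\le t^{3/2},\qquad \tfrac13<1-2\epsilon\le(1-2t)^3.$$
Hence $t<1/6$ and $2\epsilon\ge6t-12t^2\ge4t$. It follows that $\theta\le\epsilon/(2\sqrt6)\le0.21\,\epsilon$, contradicting (A.2). ∎

For $m\in Z_K$ define
$$r=1-|m|^2,\qquad q=1-\max_\mu|m_\mu|,\qquad m=(1-q)d+n,\tag{A.3}$$
where $d$ is a signed basis vector and $n\perp d$. By (2.1), every coordinate of $n$ has modulus at most $q$. Put $\rho(q)=\frac32q-2q^2$, which increases on $[0,\frac14]$ from $0$ to $\frac14$.

**Lemma A.2.** *We have $|n|^2\le\psi(q)$ and $r\ge\rho(\min\{q,1/4\})$. In particular, $r\ge1/4$ if $q\ge1/4$, while $r\ge q$ and $|n|^2\le\frac34q$ if $q\le1/4$.*

This is a quantitative Friedgut–Kalai–Naor theorem [17]. The case $q\ge1/4$, and the reduction used below, appear in [11].

*Proof.* Write $m=\mathbb E[fx]$ and $d=\pm e_\mu$. The two sections $f|_{x_\mu=\pm1}$ differ with probability at least $1-q$. Their average $v$ takes values in $\{-1,0,1\}$, is non-zero with probability at most $q$, and satisfies $\mathbb E[vx]=n$. Lemma A.1 gives $|n|^2\le\psi(q)$, and therefore $r\ge\rho(q)$. This suffices for $q\le1/2$, because $\rho\ge1/4$ on $[\frac14,\frac12]$.

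For $q\ge1/2$, apply (A.1) to $t=\pi(f-m\cdot x)$ and drop its last term. This gives $\pi^2r\ge\pi^2/4+\pi\prod_\mu\cos\pi m_\mu\ge\pi^2/4$. ∎

## B Proof of Theorem 3

We attach layer subscripts to the quantities in (A.3). For $s>0$, completing the square gives
$$E_s=\frac{|m^\sigma|^2}{2s}+s-\frac s2\Big(r_\tau+r_\phi+\big|m^\tau+m^\phi-m^\sigma/s\big|^2\Big).\tag{B.1}$$
The states $(e_1,e_1,e_1)$ and $m_*$ give the values $2-s$ and $1+s/4$. Since $E_s$ is affine in $s$ and $E_0\le2$, the formula for $\mathcal E_K$ will follow from
$$E_{4/5}\le\tfrac65,\qquad E_1\le\tfrac54 .\tag{B.2}$$

### B.1 The first layer is close to a pattern

Let $4/5\le s\le1$ and $q:=q_\sigma\le1/4$. We may assume $d_\sigma=e_1$. Write
$$\tfrac12(m^\tau+m^\phi)=ae_1+U\quad(U\perp e_1),\qquad \tfrac12(m^\tau-m^\phi)=V.$$
Represent $m^\tau$ and $m^\phi$ by sign functions $f^\tau$ and $f^\phi$. Put $v=\frac12(f^\tau-f^\phi)$ and $p=\mathbb P(v\ne0)$. Then $V=\mathbb E[vx]$. Also $|a|\le1-p$, because $f^\tau+f^\phi$ vanishes wherever $v\ne0$. We have
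$$E_s=2(1-q)a-sa^2+\frac{|n_\sigma|^2}s-s\Big|U-\frac{n_\sigma}s\Big|^2+s|V|^2 .\tag{B.3}$$
By Lemmas A.1 and A.2, $E_s\le F(|a|,q)$, where for $0\le a\le1$
$$F(a,q)=2(1-q)a-sa^2+\frac{\psi(q)}s+s\min\{1-a,\ \psi(1-a)\}.$$
As a function of $q$ this is quadratic, and
$$F(a,q)=(1-4q)F(a,0)+4q\,F(a,\tfrac14)-\frac{q(\frac14-q)}s .\tag{B.4}$$
At $q=0$, direct expansion gives
$$1+\frac s4-F(a,0)=\begin{cases}(\frac12-a)\big(2-2s+s(\frac12-a)\big),&a\le\frac12,\\[2pt](a-\frac12)(\frac52s-2),&a\ge\frac12.\end{cases}\tag{B.5}$$
Both expressions are non-negative.

At $q=1/4$ we have $F(a,\frac14)=F(a,0)-\frac a2+\frac3{16s}$. For $a\ge1/2$ this is at most $1+\frac s4-\frac1{64}$. For $a\le1/2$ it equals $(\frac32-s)a-sa^2+s+\frac3{16s}$, and maximizing over $a$ gives
$$F(a,\tfrac14)\le1+\frac s4-\frac{(1-s)(4s-3)}{4s}.\tag{B.6}$$
Thus $E_s\le1+s/4$ whenever $q_\sigma\le1/4$.

### B.2 The first layer is far from every pattern

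*The case $s=1$.* The function $E_1$ is symmetric in $(-m^\sigma,m^\tau,m^\phi)$, so we may assume that $r_\sigma$ is the smallest of the three $r_a$. Then (B.1) gives
$$E_1\le\tfrac32(1-r_\sigma).\tag{B.7}$$
If $q_\sigma>1/4$, this is at most $9/8$. Together with B.1, this proves $E_1\le5/4$.

*The case $s=4/5$.* We show that
$$q_\sigma>\tfrac14\quad\Longrightarrow\quad E_{4/5}\le\tfrac65-\tfrac1{32}.\tag{B.8}$$
Here $|m^\sigma|^2\le3/4$ by Lemma A.2. Put $Y=m^\tau+m^\phi-\frac54m^\sigma$ and $D=r_\tau+r_\phi+|Y|^2$. By (B.1), $E_{4/5}\le\frac{15}{32}+\frac45-\frac25D$, which proves (B.8) if $D\ge1/4$.

Suppose $D<1/4$. Lemma A.2 then gives $Q:=q_\tau+q_\phi\le r_\tau+r_\phi<1/4$. There are three possibilities.

- If $d_\tau=d_\phi$, then $Y\cdot d_\tau\ge2-Q-\frac{15}{16}>\frac{13}{16}$. This contradicts $D<1/4$.
- If $d_\tau\perp d_\phi$, then $m^\sigma\cdot(d_\tau+d_\phi)\le1$ by (2.1), so $Y\cdot(d_\tau+d_\phi)\ge\frac34-2Q>0$. Hence $D\ge Q+\frac12(\frac34-2Q)^2=\frac14+2(Q-\frac18)^2$, again a contradiction.
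- If $d_\tau=-d_\phi$, put $z=|m^\tau+m^\phi|$. Then $z^2\le Q^2+\frac32Q\le\frac74(r_\tau+r_\phi)$, and therefore
$$E_{4/5}\le\tfrac{\sqrt3}2z+\tfrac45-\tfrac25(r_\tau+r_\phi+z^2)\le\tfrac45+\tfrac{\sqrt3}2z-\tfrac{22}{35}z^2<1.1 .$$

This proves (B.8), and with B.1 it completes the proof of (B.2).

### B.3 Identification and stability of the ground states

Fix $s\ne4/5$. Take any sequence of states, with $K$ allowed to vary, along which $E_s$ tends to its maximum. We show that their distance from the listed states tends to zero. This proves both the classification and the uniform stability.

For $s<4/5$, the function $E_s$ is a convex combination of $E_0$ and $E_{4/5}$ with positive weight on $E_0$. So $E_0\to2$. The three vectors then approach each other and their norms tend to $1$. By Lemma A.2 they approach a common signed basis vector.

For $4/5<s<1$, the same reasoning gives $E_{4/5}\to6/5$, so eventually $q_\sigma\le1/4$ by (B.8). The values $F(a,\frac14)$ are uniformly below $1+s/4$, so (B.4) forces $q_\sigma\to0$.

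For $s=1$, arrange that $r_\sigma$ is smallest. Then (B.7) gives $r_\sigma\le1/6+o(1)$, so $q_\sigma$ stays below $1/4$ by a fixed margin. The last term of (B.4) again forces $q_\sigma\to0$.

In both of these cases, (B.3) and (B.5) now give
$$a\to\tfrac12,\qquad |U|\to0,\qquad |V|^2\to\tfrac12.$$
Since $|V|^2\le p\le1-|a|$, we get $\mathbb E(v-V\cdot x)^2=p-|V|^2\to0$. As $v$ is integer-valued, $\prod_\mu\cos2\pi V_\mu\to1$. The bound $|\cos2\pi t|\le\exp(-2\pi^2\operatorname{dist}(t,\frac12\mathbb Z)^2)$ shows that $V$ approaches $(\frac12\mathbb Z)^K$ in Euclidean norm.

Therefore $V=\frac12(\pm e_\mu\pm e_\nu)+o(1)$ with $\mu\ne\nu$. Neither label can be $1$, since otherwise one of $m^\tau,m^\phi=\frac12e_1\pm V+o(1)$ would have norm greater than $1$. So the states approach copies of $m_*$.

### B.4 Nearby couplings

Let $4/5<s<1$. By B.3, for $g$ close to $(1,1,-s)$ every ground state is close to a copy of $m_*$, uniformly in $K$. All copies have the same energy. It remains to show that $m_*$ is a strict local maximum, on a neighbourhood independent of $K$ and of such $g$.

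Let $h^a$ be the gradient of $E_g$ in $m^a$ at $m_*$. It is supported on the first three labels, and at $g=(1,1,-s)$
$$h^\sigma=(1,0,0),\qquad h^\tau=(1-\tfrac s2,\tfrac s2,\tfrac s2),\qquad h^\phi=(1-\tfrac s2,-\tfrac s2,-\tfrac s2).$$
Thus $|h^a\cdot x|\ge1/5$, and $f_*^a=\operatorname{sign}(h^a\cdot x)$ represents $m_*^a$. For nearby $g$ the signs are the same and $|h^a\cdot x|\ge1/10$.

Let $f^a$ represent $m_*^a+\Delta^a$, and put $p_a=\mathbb P(f^a\ne f^a_*)$. Then $h^a\cdot\Delta^a\le-p_a/5$, so $p_a$ is small when $\Delta^a$ is small. Lemma A.1, applied to $\frac12(f^a-f_*^a)$, gives $|\Delta^a|^2\le8p_a^2\ln(2/p_a)$. Hence, for a constant $C$,
$$E_g(m_*+\Delta)-E_g(m_*)=\sum_ah^a\cdot\Delta^a+E_g(\Delta)\le\sum_a\Big(-\frac{p_a}5+Cp_a^2\ln\frac2{p_a}\Big).$$
This is negative for small $\Delta\ne0$. ∎

## C Proof of Theorem 2

Theorem 3 settles the range $s\le1$.

### C.1 Below the upper threshold

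Let $\mathbf 1=(1,\dots,1)$. Consider the function that equals $-x_1$ except at $x=\pm\mathbf 1$, where it equals $x_1$. It shows that $m^\phi=-e_1+2^{2-K}\mathbf 1$ belongs to $Z_K$. Take $m^\tau=e_1$, and choose $m^\sigma\in Z_K$ with $m^\sigma\cdot\mathbf 1=\kappa_K$. Then
$$E_s=s+2^{2-K}(\kappa_K-s).$$
So pure states are not ground states for $1\le s<\kappa_K$.

### C.2 At and above the upper threshold

It suffices to prove $E_s\le s$ at $s=\kappa_K$, since $|m^\tau\cdot m^\phi|\le1$ then extends the bound to larger $s$. We may take $K$ even, because $Z_{K-1}\subset Z_K$ and $\kappa_{K-1}=\kappa_K$ for even $K$. Along even integers $\kappa_{K+2}/\kappa_K=(K+1)/K$, so $\kappa_K^2/K$ increases. In particular,
$$s^2\ge9K/16\qquad(K\ge4).\tag{C.1}$$

Suppose that $E_s>s$ at some state, which we may take to be a triple of vertices of $Z_K$. Each vertex is represented by $\operatorname{sign}(h\cdot x)$ for a generic $h$, which is an odd sign function of $x$ alone. Put $w=m^\sigma$, $m=m^\tau$ and $m'=-m^\phi$, so that
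$$E_s=w\cdot(m-m')+s\,m\cdot m'.$$
We use primes for the quantities (A.3) of $m'$. By (2.1), $|w\cdot x|\le s$ on the whole cube.

**Step 1: neither $m$ nor $m'$ is a signed basis vector.** If $m'=d'$, then
$$E_s\le S(w+sd')-w\cdot d'=\mathbb E\big|s+(d'\cdot x)(w\cdot x)\big|-w\cdot d'=s,$$
a contradiction. The case of $m$ is symmetric. Each of the two representing functions is odd, so it differs from every signed coordinate function at two or more points. Hence $q,q'\ge2^{2-K}$.

**Step 2: both are close to signed basis vectors.** By (B.1),
$$r+r'<s^{-2}.\tag{C.2}$$
For $K=4$, Step 1 and Lemma A.2 give $r+r'\ge1/2>4/9$, which is already a contradiction.

Let $K\ge6$. If $q$ or $q'$ were at least $4/(3K)$, Lemma A.2 would give
$$r+r'\ge\rho\big(4/(3K)\big)+\rho\big(2^{2-K}\big).$$
For $K=6,8,10$ this contradicts (C.2):

| $K$ | $\kappa_K$ | $\rho(4/(3K))+\rho(2^{2-K})$ | $\kappa_K^{-2}$ |
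|---|---|---|---|
| 6 | $15/8$ | $>0.320$ | $<0.285$ |
| 8 | $35/16$ | $>0.217$ | $<0.209$ |
| 10 | $315/128$ | $>0.170$ | $<0.166$ |

For $K\ge12$ it also contradicts (C.2), because
$$K\rho\big(4/(3K)\big)=2-\frac{32}{9K}>1.7>\frac{12}{\kappa_{12}^2}\ge\frac K{\kappa_K^2}.$$
Thus $q,q'<4/(3K)<1/4$.

**Step 3: the two basis vectors coincide.** From $E_s>s$ we get $s(1-m\cdot m')<|m-m'|$. Also $|m-m'|^2\le2(1-m\cdot m')$. Together these give $1-m\cdot m'<2/s^2$.

If $d\ne d'$, then Lemma A.2 and (C.2) give
$$m\cdot m'\le q+q'+|n||n'|\le\tfrac{11}8(q+q')<\frac{11}{8s^2}.$$
Adding the two inequalities yields $s^2<27/8$, contrary to $s\ge15/8$. We may therefore assume $d=d'=e_1$.

**Step 4: comparison of the two exceptional sets.** Let $B$ and $B'$ be the sets on which the functions representing $m$ and $m'$ differ from $x_1$. Their probabilities $p=q/2$ and $p'=q'/2$ are positive and smaller than $p_0=2/(3K)$.

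Let $X$ and $X'$ be independent, with the laws of the vector $x_1x$ conditioned on $B$ and on $B'$ respectively. Then $X_1=X_1'=1$, and
$$m=e_1-2p\,\mathbb EX,\qquad m'=e_1-2p'\,\mathbb EX'.$$
Substituting,
$$E_s-s=-2p\,\mathbb E[s+w\cdot X]-2p'\,\mathbb E[s-w\cdot X']+4spp'\,\mathbb E[X\cdot X'].$$
The first two brackets are non-negative, and both $p$ and $p'$ are at least $pp'/p_0$. Therefore
$$E_s-s\le-\frac{2pp'}{p_0}\,\mathbb E\big[\,2s-w\cdot(X'-X)-2sp_0\,X\cdot X'\,\big].$$
If $X$ and $X'$ differ in $j$ coordinates, then $X\cdot X'=K-2j$ and $w\cdot(X'-X)\le2\sqrt j$. The last bracket is thus at least
$$2s\Big(\frac13-\frac{\sqrt j}s+\frac{4j}{3K}\Big).$$
The quadratic in $\sqrt j$ inside the parentheses has discriminant $s^{-2}-16/(9K)$, which is non-positive by (C.1). Hence $E_s\le s$, the required contradiction. ∎
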